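# Sharp Risk and Optimal Split Allocation for CART Random Forests over Random Opportunity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Fan, Leng and Lv (2026) model a CART random forest with midpoint splits as a controlled allocation process. They bound its mean squared error (MSE) for linear signals under a strong contraction assumption, and they show by an example that the greedy rule can be improved. We determine the MSE up to constant factors without the contraction assumption, for every sparsity level $s\ge2$, every mask size $m\ge2$, and every smooth signal whose informative partial derivatives do not vanish. The risk has a phase transition in the mask size, and the earlier formula holds on only one side of it. We also solve their ensemble-design problem up to constants. Greedy CART always has the optimal polynomial rate, and we identify the exact power of $\log n$ that it loses. The same polynomial rate holds for honest forests whose split coordinates are chosen from data.

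## 1. Introduction

A tree in a random forest (Breiman 2001) sees only $m$ of the $d$ features at each node and splits greedily among them. The mask size $m$ and the split rule are thus the two basic design choices of the method. Their effect on prediction risk is hard to quantify, because each split changes the competition at all later nodes.

Mei, Fan, Leng and Lv (2026), hereafter MFLL, make this question tractable by viewing the split counts along a branch as a controlled process. Let $s$ be the number of informative features, and let $q$ be the probability that a mask contains one of them. MFLL show that greedy splitting keeps the informative counts close together (their Theorem 2). Replacing these counts by their average, they obtain a risk bound for linear models (their Theorem 4). The replacement needs an exponential-moment condition, their Assumption 4, which they verify for $s\in\{2,3\}$ and large masks. They also give a depth-two example in which the greedy rule does not minimize the forest objective (their Proposition 5). This leaves open both the risk in general and the amount by which the greedy rule can be beaten.

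Our first main result gives the exact order of the risk. With $\gamma=m/d$, the governing quantity is
$$
\Lambda(z)=\max\big\{1-\gamma(1-z),\ 1-q(1-z^{1/s})\big\}. \tag{1}
$$
At depth $\ell$, up to explicit powers of $\ell$, the squared bias is $\Lambda(1/4)^\ell$ for one tree and $\Lambda(1/2)^{2\ell}$ for a large forest. The second entry of (1) is the one found by MFLL. The first comes from branches on which a single informative feature is rarely offered, and it dominates for small masks.

Our second main result gives the exact order of the smallest risk over all policies. With sample size $n$ and tuned depth, greedy CART and the optimal policy share the polynomial rate $n^{-\alpha}$, where
$$
\alpha=\frac{2\log(1/\Lambda(1/2))}{\log 2+2\log(1/\Lambda(1/2))}. \tag{2}
$$
Within the policy class of MFLL, greedy CART loses a factor of exact order $(\log n)^{\alpha(d+s-3)/2}$ if $q<1$, and a bounded factor if $q=1$.

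Our contributions are as follows.

- We give a necessary and sufficient condition for exponential compression of the imbalance (Theorem 1). This also corrects the range of exponents stated by MFLL.
- We determine the risk of population CART without linearity and without the contraction assumption (Theorem 2).
- We solve the ensemble-design problem up to constants, uniformly in the depth, sample size and number of trees (Theorem 3).
- We show that the exponent (2) persists under the empirical CART criterion (Theorem 4).

### 1.1 Related works

Biau (2012) and Klusowski (2021) analyze centered forests, whose split coordinates are i.i.d. Klusowski's rate exponent is sharp for linear signals. Zhang et al. (2024) and Neumeyer et al. (2025) reach minimax rates by balancing the split directions, using rules that are not confined to i.i.d. masks. Chi et al. (2022) give upper bounds for CART forests with optimized thresholds under a sufficient impurity decrease condition.

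Closest to our setting, besides MFLL, are Mei et al. (2024) and Soonaye et al. (2026). The former expand the MSE of linear models in terms of split counts. The latter use the Markov chain of split counts to study tree complexity and variable importance. To our knowledge, neither the transition in (1) nor the optimal risk over masked policies was previously known.

Several of our tools come from load balancing. The majorization in Lemma 1 follows Azar et al. (1999). Exponential potentials for such processes are used by Peres et al. (2015), and our near-greedy policies parallel the adversarial comparisons of Los and Sauerwald (2022). Competition between pooled and individual rare events is familiar for shortest-queue routing (Foley and McDonald 2001, Puhalskii and Vladimirov 2007). We also use the smoothing device of Nesterov (2005) and the cell-overlap calculation of Klusowski (2021). The variance exponent $d-1$ in Theorem 3 is that of the lower bound of Lin and Jeon (2006).

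Section 2 sets up the model, and Section 3 studies the count process. Section 4 contains the risk and design results. Section 5 describes the resulting regimes and treats empirical splits. Section 6 discusses scope. Proofs are in the appendices.

## 2. Model and masked-action formulation

Let $X$ be uniform on $[0,1]^d$ and let $Y=\mu(X)+\varepsilon$. The noise is independent of $X$, with mean zero and variance $\sigma_0^2\in(0,\infty)$. The following is assumed throughout.

**Assumption 1.** The function $\mu\in C^2([0,1]^d)$ depends only on the coordinates in a set $S$ of size $s\ge2$. For $j\in S$ we have $0<\underline b\le|\partial_j\mu|\le\bar b$ on the cube. The mask size satisfies $2\le m\le d$.

This includes the sparse linear model. It also allows interactions, for which the CART scores are no longer functions of the split counts.

### 2.1 Policies and risk

A tree is complete, has depth $\ell$, and splits at midpoints. Each node receives an independent uniform $m$-subset of $[d]$, called its mask. A *policy* selects a coordinate from the mask. It may use the masks, actions and cells on the path from the root, together with independent randomness attached to the tree.

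Let $\Pi^{\rm all}$ be the class of all policies. Let $\Pi^{\rm inf}$ be the class of *informative-respecting* policies, which select from $S$ whenever the mask meets $S$. The design class of MFLL consists of the informative-respecting policies that depend only on the history of masks and actions.

Along the branch containing $x$, let $U_t$ and $J_t$ be the mask and action at step $t$. Let $N_t=N_t(x)$ be the vector of split counts, and put $\underline N_t=\min_{j\in S}N_{t,j}$.

The forest $\hat\mu$ averages $B$ independently grown trees. Each predicts the mean response in its leaf, computed from a common i.i.d. sample $\mathcal D$ of size $n\ge3$, with $0/0=0$. Until Section 5.2 the trees are independent of $\mathcal D$. We write $\operatorname{MSE}(\pi)=\mathbb E\|\hat\mu-\mu\|_{L^2}^2$ and always take
$$
\ell\ge1,\qquad 2^\ell\le n/\log n. \tag{3}
$$
The constants $A,c>0$, and those in $\lesssim$ and $\asymp$, may depend on $d$, $m$, $\mu$, the noise law and the windows $w,w_0$ below. They do not depend on $\ell,n,B,x$, or otherwise on the policy.

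### 2.2 Population CART as a near-greedy policy

**Definition 1.** A policy is *near-greedy*, with integer window $w\ge1$, if
$$
J_t\in S\quad\text{and}\quad N_{t-1,J_t}\le\min_{j\in U_t\cap S}N_{t-1,j}+w \tag{4}
$$
whenever $U_t\cap S\ne\varnothing$, and it draws $J_t$ uniformly from $U_t$ otherwise.

Let $\mu_C$ be the mean of $\mu$ on a cell $C$ with counts $N$. Halving $C$ along $j$ into $C_L$ and $C_R$ decreases the impurity by $\mathcal G(C,j)=(\mu_{C_R}-\mu_{C_L})^2/4$. This is zero for $j\notin S$, while
$$
\underline b\,2^{-N_j-2}\le\sqrt{\mathcal G(C,j)}\le\bar b\,2^{-N_j-2},\qquad j\in S. \tag{5}
$$
The population CART policy $\pi_{\rm gr}$ maximizes $\mathcal G$ over the mask and breaks ties uniformly. By (5), it is near-greedy for any window $w\ge\log_2(\bar b/\underline b)$.

### 2.3 Informative time and the rank chain

For $0\le k\le s$, a mask meets a given $k$-set with probability $q_k=1-\binom{d-k}{m}/\binom dm$. Thus $q_1=\gamma$ and $q_s=q$. The differences
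$$
p_k=q_k-q_{k-1}=\binom{d-k}{m-1}\Big/\binom dm
$$
satisfy $p_1>p_2\ge\dots\ge p_s$.

Let $M_t$ count the masks up to step $t$ that meet $S$. Let $Z_i$ be the vector of informative counts after the $i$th such mask. As in MFLL, put $\Delta_i=Z_i-(i/s)\mathbf 1$ and $W_i=\|\Delta_i\|_2$.

Write $y^\uparrow$ for the nondecreasing rearrangement of $y$. The *rank chain* is
$$
R_0=0\in\mathbb Z^s,\qquad R_t=(R_{t-1}+e_{K_t})^\uparrow,\qquad L_t=R_{t,1}.
$$
Here the $K_t$ are i.i.d., equal to $k\le s$ with probability $p_k$ and to $\infty$ otherwise, and $e_\infty=0$. This chain describes the sorted counts under the *least-count rule*, which splits an exposed informative coordinate of smallest count.

For the chain, $M_t$ counts the finite ranks. We have $R_t=\bar R_{M_t}$, where $\bar R$ is the same chain with rank probabilities $p_k/q$ and is independent of $(M_t)$.

## 3. Sharp stabilization of the greedy policy

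### 3.1 The exact range of exponential compression

Let $\Sigma_k(y)$ be the sum of the $k$ smallest entries of $y$.

**Lemma 1 (Pathwise comparison).** *Let $\tilde N_t\in\mathbb Z^S$ be a nonanticipative process that starts at zero and, at each step, either stays put or increases one coordinate of $U_t\cap S$ by one. Call a step exceptional if $U_t\cap S\neq\varnothing$ and the process does not make an increment obeying (4) for its own counts. Let $E_t$ count the exceptional steps up to $t$. There is a copy of the rank chain, with the same clock $M_t$, such that*
$$
0\le\Sigma_k(R_t)-\Sigma_k(\tilde N_t)\le wk(s-k)+E_t,\qquad 0\le k\le s.
$$

In particular, $\underline N_t\le L_t$ under every policy. Under a near-greedy policy, the sorted informative counts stay within a fixed distance of $R_t$ forever. This is what lets us treat nonlinear signals.

Define
$$
F(v)=1-q+\sum_{k=1}^sp_ke^{v_k},\qquad \mathbb R^s_0=\Big\{v\in\mathbb R^s:\sum_kv_k=0\Big\}.
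$$
For a nonempty, compact, convex and permutation-invariant set $\mathcal K\subset\mathbb R^s$, let $\mathcal K^\uparrow$ be its set of nondecreasing elements and let $h_{\mathcal K}(y)=\max_{v\in\mathcal K}\langle v,y\rangle$.

**Theorem 1 (Sharp compression).** *Let $\mathcal K\ne\{0\}$ be such a set contained in $\mathbb R^s_0$. Under any near-greedy policy,*
$$
\sup_i\mathbb E e^{h_{\mathcal K}(\Delta_i)}<\infty\quad\Longleftrightarrow\quad F(v)<1\ \text{ for all }v\in\mathcal K^\uparrow\setminus\{0\}.
$$
*In particular, for $\eta>0$ we have $\sup_i\mathbb Ee^{\eta W_i}<\infty$ if and only if $\eta<\eta^*$, where*
$$
\eta^*=\inf\{\|v\|_2:\ v\in\mathbb R_0^s\setminus\{0\}\text{ nondecreasing},\ F(v)\ge1\}\in(0,\infty].
$$

**Remark 1.** For $s=2$, taking $v=(-u,u)$ gives $\eta^*=\sqrt2\log\frac{d-1}{d-m}$. Theorem 2 of MFLL asserts boundedness for $\eta<4(m-1)/(2d-m-1)$. That range can be too small, and it can also be too large: for $(d,m)=(6,4)$ it ends at $12/7$, whereas $\eta^*\approx1.30$. Their proof uses $W_{i+1}-W_i\le(W_{i+1}^2-W_i^2)/W_i$, which can fail when $W$ decreases. Their qualitative conclusion stands, since $\eta^*>0$.

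### 3.2 Terminal law of the smallest count

For $z\in(0,1)$, put $\lambda_k(z)=1-q_k(1-z^{1/k})$. This is the contribution per step to $\mathbb Ez^{L_t}$ when $k$ coordinates lag together. By (1), $\Lambda=\max\{\lambda_1,\lambda_s\}$.

**Lemma 2 (Only two phases).**

1. *If $1<k<s$, then $\lambda_k(z)<\Lambda(z)$.*
2. *For $z\in\{1/4,1/2\}$, the equality $\lambda_1(z)=\lambda_s(z)$ holds exactly when $z=1/4$, $s=2$ and $d=2m-1$.*
3. *If $q=1$, then $\lambda_s(1/2)>\lambda_1(1/2)$.*

Define
$$
\Phi_\ell=\begin{cases}\ell\,\Lambda(1/4)^\ell,& s=2,\ d=2m-1,\\ \Lambda(1/4)^\ell,&\text{otherwise},\end{cases}
\qquad
\Psi_\ell=\begin{cases}\ell^{-1/2}\Lambda(1/2)^{2\ell},&q<1,\\ 4^{-\ell/s},&q=1.\end{cases}
$$

**Proposition 1.** *We have*
$$
\sum_{k\ge0}4^{-k}\,\mathbb P(L_\ell\le k)\asymp\Phi_\ell,\qquad \sum_{k\ge0}4^{-k}\,\mathbb P(L_\ell\le k)^2\asymp\Psi_\ell .
$$

Proposition 1 takes the place of equilibrium replacement. It remains valid when the required exponential moments of the imbalance are unbounded.

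## 4. Statistical consequences

### 4.1 Exact risk of population CART

Let $\mu_{\mathcal P}$ be the leafwise mean of $\mu$ on the random partition $\mathcal P$ of one tree, and let $N'_\ell$ come from an independent tree. The single-tree bias, forest bias and overlap of a policy are
$$
\Phi(\pi)=\mathbb E\|\mu-\mu_{\mathcal P}\|^2,\qquad \Psi(\pi)=\|\mu-\mathbb E\mu_{\mathcal P}\|^2,\qquad \Omega(\pi)=\int\mathbb P\big(N_\ell(x)=N'_\ell(x)\big)\,dx .
$$
Put $D_x(k)=\mathbb P(\underline N_\ell(x)\le k)$.

**Proposition 2 (Bias functionals).**

(a) *Every policy satisfies $\Phi(\pi)\gtrsim\Phi_\ell$ and*
$$
\Psi(\pi)\gtrsim\sum_k4^{-k}\Big(\int D_x(k)\,dx\Big)^2\gtrsim\Psi_\ell.
$$

(b) *Let $k_0\le\infty$. If $D_x(k)\le\mathbb P(L_\ell\le k+A)$ for all $x$ and all $k<k_0$, then $\Phi(\pi)\lesssim\Phi_\ell+4^{-k_0}$ and $\Psi(\pi)\lesssim\Psi_\ell+4^{-k_0}$.*

**Proposition 3 (MSE decomposition).** *Put $\mathcal J(\pi)=\Phi(\pi)/B+\Psi(\pi)+(2^\ell/n)\{1/B+\Omega(\pi)\}$. Every policy satisfies*
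$$
\mathcal J(\pi)\lesssim\operatorname{MSE}(\pi)\lesssim\mathcal J(\pi)+(2^\ell/n)\,\Phi(\pi).
$$

These propositions play the role of Theorem 3 of MFLL, now for nonlinear signals and cell-dependent policies. They lead to our first main result.

**Theorem 2 (Population CART MSE).** *For population CART, and for every near-greedy policy,*
$$
\operatorname{MSE}\ \asymp\ \frac{\Phi_\ell}{B}+\Psi_\ell+\frac{2^\ell}{n}\Big(\frac1B+\ell^{-\omega_{\rm gr}}\Big),
\qquad
\omega_{\rm gr}=\begin{cases}(d-s)/2,&q<1,\\0,&q=1.\end{cases}
$$

In order of magnitude, Theorem 4 of MFLL is this formula with $\lambda_s$ in place of $\Lambda$ and without the critical factor $\ell$. Theorem 2 shows that their variance term is always right. Each of their bias terms is too small by an exponential factor when $\lambda_1>\lambda_s$ at the corresponding $z$, so their Assumption 4 cannot simply be dropped.

### 4.2 Solution of the ensemble-design problem

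Put $H=\ell$ if $q<1$, and $H=\log(e+2^\ell4^{\ell/s}/n)$ if $q=1$. Define
$$
\omega(\Pi^{\rm all})=d-1,\qquad \omega(\Pi^{\rm inf})=\begin{cases}d-3/2,&q<1,\\ s-1,&q=1.\end{cases}
$$

**Theorem 3 (Optimal ensemble risk).** *For $\Pi\in\{\Pi^{\rm all},\Pi^{\rm inf}\}$,*
$$
\inf_{\pi\in\Pi}\operatorname{MSE}(\pi)\ \asymp\ \frac{\Phi_\ell}{B}+\Psi_\ell+\frac{2^\ell}{n}\Big(\frac1B+H^{-\omega(\Pi)}\Big).
$$
*The infimum over the design class of MFLL has the same order as that over $\Pi^{\rm inf}$.*

Greedy CART is therefore optimal up to constants for both bias terms. Improvements of the noiseless objective, such as the one in the example of MFLL, are limited to a bounded factor. The unbounded gain is in the variance.

When $q<1$, the bias comes from exponentially rare branches, so a typical branch has a positive fraction of its splits to spare. Our policy stays greedy on the rare branches and uses the spare splits to make the trees differ.

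**Corollary 1 (Cost of greedy splitting).** *Let $\mathcal R_n(\pi_{\rm gr})$ and $\mathcal R_n(\Pi)$ be the infima of the MSE over $B$ and over depths satisfying (3), in the second case also over $\pi\in\Pi$. If $q<1$, then*
$$
\mathcal R_n\asymp n^{-\alpha}(\log n)^{-(1-\alpha)/2-\alpha\omega},
$$
*with $\omega=\omega_{\rm gr}$ and $\omega=\omega(\Pi)$, respectively. In particular,*
$$
\mathcal R_n(\pi_{\rm gr})/\mathcal R_n(\Pi^{\rm inf})\asymp(\log n)^{\alpha(d+s-3)/2}.
$$
*If $q=1$, all three risks have order $n^{-2/(s+2)}$.*

## 5. Design map and empirical split policies

### 5.1 Three regimes of feature subsampling

The inequality $\lambda_s(z)>\lambda_1(z)$ means that $\gamma/q>(1-z^{1/s})/(1-z)$. This gives two thresholds,
$$
\tau_{\rm forest}=2(1-2^{-1/s})\ <\ \tau_{\rm tree}=\tfrac43(1-4^{-1/s}).
$$
The table lists the three regimes. Its last column uses the dimensions of the simulations in MFLL.

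| Regime | $\Lambda(1/4)$ | $\Lambda(1/2)$ | $d=100,\ s=5$ |
|---|---|---|---|
| $\gamma/q>\tau_{\rm tree}$ | $1-q+q4^{-1/s}$ | $1-q+q2^{-1/s}$ | $m\ge25$ |
| $\tau_{\rm forest}<\gamma/q<\tau_{\rm tree}$ | $1-3\gamma/4$ | $1-q+q2^{-1/s}$ | $14\le m\le24$ |
| $\gamma/q<\tau_{\rm forest}$ | $1-3\gamma/4$ | $1-\gamma/2$ | $2\le m\le13$ |

The bound of MFLL holds uniformly in $(\ell,n,B)$ exactly in the first regime. In this example, the common choice $m=\sqrt d$ lies in the third.

### 5.2 Empirical score-window policies

Now let the splits be computed from a sample of size $n$, which is either $\mathcal D$ itself or an independent copy (the *honest* case). The empirical midpoint score is $\widehat{\mathcal G}(C,j)=\hat p_L\hat p_R(\bar Y_R-\bar Y_L)^2$, built from the child proportions and child means. It is set to zero if a child is empty.

Fix $w_0\in[0,\infty)$, and consider any rule that, given the data, is a policy satisfying
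$$
\widehat{\mathcal G}(C,J_t)\ge4^{-w_0}\max_{j\in U_t}\widehat{\mathcal G}(C,j).
$$
This is the score window of MFLL, and $w_0=0$ is empirical CART with midpoint splits.

**Theorem 4 (Empirical CART).** *Suppose the noise is sub-Gaussian, and put $\epsilon^2=2^\ell\log n/n$. There is a constant $c_0>0$ such that, whenever $\epsilon\le c_0$,*
$$
\operatorname{MSE}+\epsilon^2\ \asymp\ \Phi_\ell/B+\Psi_\ell+\epsilon^2 .
$$
*Hence, for large $n$, the risk tuned over $(\ell,B)$ is $\lesssim(\log n/n)^\alpha$. In the honest case it is also $\gtrsim n^{-\alpha}(\log n)^{-(d-1)}$.*

The phase transition thus also occurs for an implementable forest that does not know $S$.

## 6. Discussions

In this model the masks alone determine the best polynomial rate, and every near-greedy policy attains it. Further design of the policy gains exactly the logarithmic factor in Corollary 1.

Our results concern fixed dimension, uniform covariates and midpoint splits. We have not tracked how the constants depend on $d$, so the logarithmic gain may require very large samples. The policy attaining Theorem 3 uses knowledge of $S$, as the design problem permits. Optimized thresholds, vanishing derivatives and the exact logarithmic factor for empirical splits are not covered.

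## Appendix A. Technical preparation

The logical order of the results is: Lemmas 1–4, Theorem 1, Propositions 1–3, and then the rest.

### A.1 A smoothed exponential potential

Let $\bar F(v)=q^{-1}\sum_kp_ke^{v_k}=1+(F(v)-1)/q$. For $\mathcal K\subset\mathbb R^s$ as in Section 3.1 and $\theta>0$, define
$$
\phi(y)=\max_{v\in\mathcal K}\{\langle v,y\rangle-\|v\|_2^2/(2\theta)\},
$$
and let $v(y)$ be the unique maximizer. Then $h_{\mathcal K}-A/\theta\le\phi\le h_{\mathcal K}$, with $A$ depending on $\mathcal K$.

**Lemma 3.** *For nondecreasing $y$, we have $v(y)\in\mathcal K^\uparrow$ and*
$$
\mathbb E[e^{\phi(R_{t+1})}\mid R_t=y]\le e^{\theta/2}F(v(y))\,e^{\phi(y)} .
$$
*The same holds with $(\bar R,\bar F)$ in place of $(R,F)$. Consequently, $\mathbb Ee^{h_{\mathcal K}(R_t)}=O(\rho^t)$ for every $\rho>\max_{\mathcal K^\uparrow}F$.*

*Proof.* Sorting $v$ cannot lower the objective, so uniqueness gives $v(y)\in\mathcal K^\uparrow$. The gradient $\nabla\phi(y)=v(y)$ is the projection of $\theta y$ onto $\mathcal K$, and so is $\theta$-Lipschitz. Hence $\phi(y+e_k)\le\phi(y)+v_k(y)+\theta/2$. Since $\phi$ is symmetric, averaging over the rank gives the drift bound. Iterating it with small $\theta$ gives the last claim. ∎

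### A.2 A spreading rule

For $\Pi^{\rm all}$, use the single block $[d]$ and the admissible set $\mathcal A_t=U_t$. For $\Pi^{\rm inf}$, use the blocks $S$ and $S^c$, or only $S$ if $q=1$. In that case let $\mathcal A_t=U_t\cap S$ if this set is nonempty, and $\mathcal A_t=U_t$ otherwise.

The *spreading rule* first draws, independently for each block $I$, a uniform point $\xi^I$ of the probability simplex on $I$. At a step with $\mathcal A_t\subset I$, it draws a coordinate from $\xi^I$. It splits that coordinate if it lies in $\mathcal A_t$, and otherwise splits a uniform element of $\mathcal A_t$.

**Lemma 4.** *After $g$ steps of the spreading rule, every value of the count vector has probability $\lesssim(1+g)^{-\omega(\Pi)}$.*

*Proof.* Given that $\mathcal A_t\subset I$, the set $\mathcal A_t$ is exchangeable in $I$. It has at least two elements with positive probability, since $m,s\ge2$. Given $\xi^I$, the action therefore has law
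$$
c_I\xi^I+(1-c_I)\,\mathrm{Unif}(I),\qquad c_I=\frac{\mathbb E[\,|\mathcal A_t|\mid\mathcal A_t\subset I\,]-1}{|I|-1}>0 .
$$
This random probability vector has density at most $c_I^{1-|I|}$ relative to the uniform law on the simplex.

The uniform mixture of multinomial laws with $i$ trials is uniform on its $\binom{i+|I|-1}{|I|-1}$ outcomes. So, given that $i$ steps fall in $I$, the counts in $I$ have atoms $\lesssim(1+i)^{1-|I|}$. This settles the cases with one block.

With two blocks, their counts are independent given the number $i$ of informative steps. Each atom is thus at most a constant times
$$
\max_i\ \mathbb P(\mathrm{Bin}(g,q)=i)\,(1+i)^{1-s}(1+g-i)^{1-(d-s)} .
$$
For $qg/2\le i\le(1+q)g/2$ this is $\lesssim(1+g)^{-1/2-(d-2)}$. For other $i$ it is exponentially small in $g$. ∎

## Appendix B. Proofs of main results

### B.1 Proof of Theorem 1

The function $h=h_{\mathcal K}$ is Lipschitz, symmetric and invariant under adding multiples of $\mathbf 1$. By Lemma 1, it suffices to treat $h(\bar R_i)$. We use the identity
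$$
s\langle v,y\rangle=\sum_{a<b}(v_b-v_a)(y_b-y_a),\qquad v\in\mathbb R_0^s. \tag{6}
$$

**Step 1: Sufficiency.** Applying (6) to a nonzero $v\in\mathcal K^\uparrow$ and to $y^\uparrow$ shows that $h(y)\ge c\|y\|_2$ on $\mathbb R^s_0$. For such $y$,
$$
\langle v(y),y\rangle\ge\phi(y)\ge c\|y\|_2-A/\theta .
$$
Thus $\|v(y)\|_2\ge c/2$ once $\|y\|_2\ge2A/(c\theta)$.

By compactness, $\bar F\le\rho<1$ on $\{v\in\mathcal K^\uparrow:\|v\|_2\ge c/2\}$, and $\rho$ does not depend on $\theta$. Choose $\theta$ so that $\rho'=e^{\theta/2}\rho<1$. Both $\phi(y)$ and $v(y)$ are unchanged by centering $y$. Lemma 3 now gives
$$
\mathbb Ee^{\phi(\bar R_{i+1})}\le\rho'\,\mathbb Ee^{\phi(\bar R_i)}+A',
$$
where $A'$ covers the remaining bounded set of centered states. The moments are therefore bounded.

**Step 2: Small exponents and flat states.** For nondecreasing $v\in\mathbb R_0^s$, (6) gives $\sum_kp_kv_k\le-(p_1-p_s)(v_s-v_1)/s$. By Taylor expansion, $F(v)<1$ for all small nonzero such $v$. Hence $\eta^*>0$, and the infimum defining it is attained when finite.

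Apply Step 1 to a small ball. Since $\bar R$ is independent of the clock,
$$
\mathbb P\big(\|R_t-(M_t/s)\mathbf 1\|_2>u\big)\le Ae^{-cu},\qquad t,u\ge0, \tag{7}
$$
and the same bound holds for $\bar R_i-(i/s)\mathbf 1$.

Call a state *flat* if all its entries are equal, and put $f(i)=\mathbb P(\bar R_i\text{ is flat})$. For a large integer $A$, the range of $\bar R_i$ is at most $A$ with probability at least $1/2$. From such a state, at most $sA$ consecutive steps of rank one reach a flat state. So $f(i)+\dots+f(i+sA)\ge c$ for all $i$. As $f(0)=1$,
$$
f(0)+\dots+f(i)\asymp i+1 . \tag{8}
$$

**Step 3: Necessity.** Suppose that $v\in\mathcal K^\uparrow$ is nonzero and $F(v)\ge1$. Put $Q_i=e^{\langle v,\bar R_i\rangle}\le e^{h(\bar R_i)}$. By the rearrangement inequality,
$$
\mathbb E[Q_{i+1}\mid\bar R_i]\ge\bar F(v)Q_i\ge Q_i .
$$
At a flat state, $Q_i=1$ and $Q_{i+1}=e^{v_s}>1$. Hence $\mathbb EQ_{i+1}\ge\mathbb EQ_i+(e^{v_s}-1)f(i)$, and $\mathbb EQ_i\to\infty$ by (8).

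The statement about $W_i$ is the case where $\mathcal K$ is the ball of radius $\eta$ in $\mathbb R_0^s$. ∎

### B.2 Proof of Theorem 2

Lemma 1 gives $\underline N_\ell\ge L_\ell-ws$. By Proposition 2 with $k_0=\infty$, we have $\Phi(\pi)\asymp\Phi_\ell$ and $\Psi(\pi)\asymp\Psi_\ell$.

For any policy and any finite set $\mathcal N$ of count vectors, the Jensen and Cauchy–Schwarz inequalities give
$$
\Omega(\pi)\ge\sum_{\mathbf n}\mathbb P(N_\ell(X)=\mathbf n)^2\ge\mathbb P(N_\ell(X)\in\mathcal N)^2/|\mathcal N| . \tag{9}
$$

Let $q<1$. At every $x$, the vector $(M_\ell,(N_{\ell,j})_{j\notin S})$ is multinomial with $d-s+1$ positive cell probabilities. Its atoms are $O(\ell^{-(d-s)/2})$, so $\Omega(\pi)\lesssim\ell^{-(d-s)/2}$.

For the converse, use Chebyshev's inequality, Lemma 1 and (7). With probability at least $1/2$, every noninformative count is within $A\sqrt\ell$ of its mean and every informative count is within $A$ of $M_\ell/s$. There are $O(\ell^{(d-s)/2})$ such vectors, so (9) gives the matching bound. If $q=1$, there are $O(1)$ such vectors, and $\Omega(\pi)\asymp1$.

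Finally, $\Phi(\pi)$ decays exponentially in $\ell$, so $\Phi(\pi)\lesssim\Omega(\pi)$. Proposition 3 completes the proof. ∎

### B.3 Proof of Theorem 3

Write $\omega=\omega(\Pi)$ and $T=2^\ell4^{\ell/s}/n$.

**Step 1: Lower bound.** By Propositions 2(a) and 3, it remains to show that $\mathcal J(\pi)\gtrsim(2^\ell/n)H^{-\omega}$.

Let $q<1$. There are at most $(\ell+1)^{d-1}$ count vectors, so (9) handles $\Pi^{\rm all}$. In $\Pi^{\rm inf}$, the informative counts sum to $M_\ell$, and $|M_\ell-q\ell|\le\sqrt\ell$ with probability at least $3/4$. This leaves
$$
O\big(\ell^{1/2+(s-1)+(d-s-1)}\big)=O(\ell^{d-3/2})
$$
vectors, and (9) applies again.

Let $q=1$. Let $k$ be the smallest integer with $\int D_x(k)\,dx\ge1/2$, and put $u=\ell/s-k\ge0$. If $u>H$, Proposition 2(a) gives
$$
\Psi(\pi)\gtrsim4^{-k}\ge4^{-\ell/s}e^H\ge2^\ell/n .
$$
Suppose instead that $u\le H$. We have $\underline N_\ell(X)\ge k$ with probability at least $1/2$. On that event, subtracting $k$ from each informative count leaves a nonnegative vector with sum $su$, which is supported on $S$ if $\pi\in\Pi^{\rm inf}$. There are at most $(1+su)^\omega$ such vectors, so (9) gives $\Omega(\pi)\gtrsim H^{-\omega}$.

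**Step 2: The policy.** Fix integers $g\le\ell$ and $k_0$. Run the least-count rule for $\ell-g$ steps, choosing uniformly when the mask misses $S$. If $\underline N_{\ell-g}\ge k_0$, use the spreading rule for the last $g$ steps. Otherwise continue with the least-count rule.

A branch that ends with $\underline N_\ell<k_0$ has never switched. Hence $D_x(k)\le\mathbb P(L_\ell\le k)$ for $k<k_0$. Proposition 2(b) and Lemma 4 give
$$
\begin{gathered}
\Phi(\pi)\lesssim\Phi_\ell+4^{-k_0},\qquad\Psi(\pi)\lesssim\Psi_\ell+4^{-k_0},\\
\Omega(\pi)\lesssim(1+g)^{-\omega}+\mathbb P(L_{\ell-g}<k_0).
\end{gathered}\tag{10}
$$
These bounds use only the law of $N_\ell(x)$, and the policy ignores the position of the cell. Replacing each decision by its conditional law given the masks and actions so far preserves the law of $N_\ell(x)$. For $\Pi^{\rm inf}$, this produces a policy in the class of MFLL that also satisfies (10).

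**Step 3: Parameters for $q<1$.** Strict convexity gives $2^{-q/s}<\lambda_s(1/2)$. Choose $a<q/s$ with $2^{-a}<\lambda_s(1/2)$, and then $\delta>0$ with $(1-\delta)q/s>a$. Take $k_0=\lceil a\ell\rceil$ and $g=\lfloor\delta\ell\rfloor$.

Then $4^{-k_0}\lesssim\Psi_\ell$. Hoeffding's inequality for $M_{\ell-g}$ and (7) give $\mathbb P(L_{\ell-g}<k_0)\le Ae^{-c\ell}$. Thus $\Omega(\pi)\lesssim\ell^{-\omega}$.

**Step 4: Parameters for $q=1$.** By (3), $H\le2\ell$. Take $g=\lfloor H/(4s)\rfloor$ and $k_0=\lceil\ell/s-g\rceil\ge\ell/(2s)$.

The event $L_{\ell-g}<k_0$ implies $(\ell-g)/s-L_{\ell-g}>g/2$. By (7), its probability is at most $Ae^{-cg}$, so $\Omega(\pi)\lesssim H^{-\omega}$. Also,
$$
4^{-k_0}\le4^{-\ell/s}(e+T)^{1/2}\lesssim4^{-\ell/s}(1+TH^{-\omega})=\Psi_\ell+(2^\ell/n)H^{-\omega}.
$$

In both cases, $\Phi(\pi)$ is exponentially small in $\ell$, and hence $\lesssim H^{-\omega}$. Substituting (10) into Proposition 3 gives the upper bound. ∎

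### B.4 Proof of Corollary 1

The infimum over $B$ removes the terms in $1/B$.

Let $q<1$, and put $v_\ell=2^\ell\ell^{-\omega}/n$. By (2), $\Lambda(1/2)^{2(1-\alpha)}2^\alpha=1$. Therefore
$$
\Psi_\ell+v_\ell\ge\Psi_\ell^{1-\alpha}v_\ell^\alpha=n^{-\alpha}\ell^{-(1-\alpha)/2-\alpha\omega}.
$$
Since $\ell\le\log_2n$, this gives the lower bound. The ratio $\Psi_\ell/v_\ell$ changes by a bounded factor from one depth to the next. So it has order one at some $\ell\sim(1-\alpha)\log_2n$, and that depth attains the bound.

Let $q=1$. Then $\alpha=2/(s+2)$ and $4^{-\ell/s}=(nT)^{-\alpha}$, with $T$ as in Section B.3. The risk has order $n^{-\alpha}T^{-\alpha}(1+TH^{-\omega})$. This is always $\gtrsim n^{-\alpha}$, and it has that order when $T\asymp1$. ∎

### B.5 Proof of Theorem 4

**Step 1: Uniform concentration.** There are at most $2(2d)^\ell\le2n^{\log_2(2d)}$ dyadic cells of depth at most $\ell$. Each has $n|C|\ge\epsilon^{-2}\log n$. Apply Chernoff's bound to the number of observations in each cell. Conditionally on that number, apply the sub-Gaussian bound to their mean response.

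For $A$ large and then $c_0$ small, a union bound gives an event of probability at least $1-n^{-3}$ on which the following holds for each sample used. Every such cell contains $n|C|(1\pm A\epsilon)$ observations and satisfies $|\bar Y_C-\mu_C|\le A\epsilon$.

Since $|\hat\mu|\le\max_i|Y_i|$, the complementary event contributes $\lesssim(n\mathbb EY^4)^{1/2}n^{-3/2}\lesssim\epsilon^2$ to the MSE.

Fix data in the good event. The split rule is then a policy $\hat\pi\in\Pi^{\rm all}$, and $\hat\mu$ is uniformly within $A\epsilon$ of $B^{-1}\sum_b\mu_{\mathcal P_b}$. By (13) below and Proposition 2(a), it suffices to verify the hypothesis of Proposition 2(b) with $4^{-k_0}\asymp\epsilon^2$.

**Step 2: The rule is near-greedy on long sides.** On the good event, $|\widehat{\mathcal G}^{1/2}-\mathcal G^{1/2}|\le A_1\epsilon$ at every node. Let $k_0$ be the largest integer with
$$
\underline b\,2^{-k_0-2}\ge2^{w_0+2}A_1\epsilon .
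$$
It is positive if $c_0$ is small.

Suppose the least-split exposed informative coordinate $j$ has $N_j<k_0$. By (5), the selected coordinate $J$ satisfies
$$
\sqrt{\mathcal G(C,J)}\ge2^{-w_0}\underline b\,2^{-N_j-2}-2A_1\epsilon\ge2^{-w_0-1}\underline b\,2^{-N_j-2}>0 .
$$
Thus (4) holds at this step, with $w=\lceil w_0+1+\log_2(\bar b/\underline b)\rceil$.

**Step 3: Comparison.** Define auxiliary counts $\tilde N$ on $S$. At a step of the kind just considered, increase $\tilde N_J$. At any other step whose mask meets $S$, increase an exposed coordinate with smallest $\tilde N$. By induction,
$$
\min\{\tilde N_{t,j},k_0\}=\min\{N_{t,j},k_0\},\qquad j\in S .
$$
A step can therefore be exceptional for $\tilde N$ only if it is of the first kind and $k_0\le N_J<k_0+w$. Each such step increases $N_J$, so there are at most $sw$ of them. Lemma 1 gives $D_x(k)\le\mathbb P(L_\ell\le k+2sw)$ for $k<k_0$, as required.

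For the tuned upper bound, take $\ell$ with $\Lambda(1/2)^{2\ell}\asymp\epsilon^2$ and take $B$ large. In the honest case, conditioning on the split sample gives a policy independent of $\mathcal D$. The lower bound then follows from Corollary 1 for $\Pi^{\rm all}$. ∎

## Appendix C. Additional proofs

### C.1 Proof of Proposition 1

Let $(z,r)$ be $(1/4,1)$ or $(1/2,2)$, write $\lambda_k=\lambda_k(z)$, and put $a(k)=z^k\mathbb P(L_\ell\le k)$. The two sums in question are $\|a\|_r^r$.

Let $V_t$ count the steps up to $t$ that have rank one, and put
$$
\nu_t(i)=z^i\,\mathbb P(V_t=i),\qquad \nu'_t(i)=z^{i/s}\,\mathbb P(M_t=i).
$$
Then $\lambda_1^{-t}\nu_t$ and $\lambda_s^{-t}\nu'_t$ are binomial mass functions, with success probabilities $\gamma z/\lambda_1$ and $qz^{1/s}/\lambda_s$. A binomial mass function with $t$ trials and fixed success probability in $(0,1)$ has 2-norm of order $(t+1)^{-1/4}$.

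When $\lambda_1\ne\lambda_s$, it therefore suffices to prove that
$$
\|a\|_r\asymp\|\nu_\ell\|_r\ \text{ if }\lambda_1>\lambda_s,\qquad \|a\|_r\asymp\|\nu'_\ell\|_r\ \text{ if }\lambda_s>\lambda_1 .
$$
By Lemma 2(3), the case $q=1$, $r=2$ is of the second kind, and there $\|\nu_\ell'\|_2^2=4^{-\ell/s}$.

Let $u_k\in\mathbb R^s$ have its first $k$ entries equal to $1/k$ and the rest zero. The nonincreasing probability vectors form the convex hull of $u_1,\dots,u_s$, and $F(u_k\log z)=\lambda_k(z)$.

**Step 1: Lower bounds.** The minimum $L$ increases exactly when the rank is one and the two smallest entries differ. Hence $L_\ell\le V_\ell$, which gives $a\ge\nu_\ell$.

Also $L_\ell\le M_\ell/s$, which gives $a(\lceil i/s\rceil)\ge z\nu'_\ell(i)$. Each argument $\lceil i/s\rceil$ arises at most $s$ times, so $\|a\|_r\gtrsim\|\nu_\ell'\|_r$.

**Step 2: The case $\lambda_s>\lambda_1$.** Choose $\zeta\in(0,z)$ with $\lambda_s(\zeta)>\lambda_1(\zeta)$. Let $\mathcal K=\{(u-u_s)\log\zeta\}$, where $u$ ranges over all probability vectors. For $k<s$, Lemma 2(1) gives
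$$
\bar F\big((u_k-u_s)\log\zeta\big)=\bar F(u_k\log\zeta)/\bar F(u_s\log\zeta)<1 .
$$
By convexity, $\bar F<1$ on $\mathcal K^\uparrow\setminus\{0\}$. Theorem 1, applied to the least-count rule, yields $\sup_i\mathbb E\zeta^{\bar R_{i,1}-i/s}<\infty$. Hence
$$
\mathbb P(\bar R_{i,1}\le k)\le\min\{1,A\zeta^{i/s-k}\}.
$$
Conditioning on $M_\ell$ gives
$$
a(k)\lesssim\sum_i\nu'_\ell(i)\,\vartheta^{|k-i/s|},\qquad\vartheta=\max\{z,\zeta/z\}<1 .
$$
This kernel has bounded row and column sums, so $\|a\|_r\lesssim\|\nu'_\ell\|_r$.

**Step 3: The case $\lambda_1>\lambda_s$.** Here $\gamma<1$. Put $\chi_t(i)=z^i\,\mathbb P(R_{t,1}=R_{t,2}=i)$. Let $\mathcal K=\{u\log z\}$, where $u$ ranges over the probability vectors with all entries at most $1/2$. Then $e^{h_{\mathcal K}(R_t)}=z^{(R_{t,1}+R_{t,2})/2}$.

The compact set $\mathcal K^\uparrow$ omits $u_1\log z$, and $\lambda_k<\lambda_1$ for all $k\ge2$ by Lemma 2(1). Convexity gives $\max_{\mathcal K^\uparrow}F<\lambda_1$. By Lemma 3, $\|\chi_t\|_1\lesssim\rho^t$ for some $\rho<\lambda_1$.

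Let $t\in\{0,\dots,\ell\}$ be the last time at which the two smallest entries are equal. Then $L_\ell\ge L_t+V_\ell-V_t-1$. For each fixed $t$, the variable $V_\ell-V_t$ is independent of $R_t$. With $\psi(i)=z^i\mathbf 1\{i\ge0\}$, a union bound over $t$ gives
$$
a(k)\le z^{-1}\sum_{t=0}^\ell(\chi_t*\nu_{\ell-t}*\psi)(k+1).
$$
By Young's inequality,
$$
\|a\|_r\lesssim\sum_{t=0}^\ell\rho^t\|\nu_{\ell-t}\|_r\lesssim\|\nu_\ell\|_r\sum_{t\ge0}(\rho/\lambda_1)^t(t+1)^{1/4}\lesssim\|\nu_\ell\|_r .
$$

**Step 4: The case $\lambda_1=\lambda_s=\lambda$.** By Lemma 2(2), $s=2$ and $r=1$, so $\|a\|_1=\mathbb Ez^{L_\ell}/(1-z)$. The description of the increments of $L$ in Step 1 gives
$$
\mathbb Ez^{L_{t+1}}=\lambda\,\mathbb Ez^{L_t}+\gamma(1-z)\|\chi_t\|_1 .
$$
Since $s=2$, a tie is a flat state. With $f$ as in (8),
$$
\|\chi_t\|_1=\sum_i\nu_t'(i)f(i)=\lambda^t\,\mathbb Ef(M^*_t),
$$
where $M^*$ is a Bernoulli counting process with success probability $qz^{1/2}/\lambda$. Thus
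$$
\lambda^{-\ell}\,\mathbb Ez^{L_\ell}\asymp1+\sum_{t<\ell}\mathbb Ef(M_t^*).
$$
The sum is at most $\ell$. It is also $\gtrsim\ell$ by (8), because $M^*$ visits every integer from $0$ to $M^*_{\ell-1}$. ∎

### C.2 Proof of Proposition 2

For $j\in S$ and $k\ge0$, let $r_{jk}(x)$ be $1$ or $-1$ according as the $(k+1)$st binary digit of $x_j$ is $1$ or $0$. These functions are orthonormal. Put $f_{jk}(x)=\mathbb P(N_{\ell,j}(x)\le k)$. Then
$$
f_{jk}(x)\le D_x(k)\le\sum_{j'\in S}f_{j'k}(x),\qquad \mathbb E4^{-\underline N_\ell(x)}=\tfrac34\sum_k4^{-k}D_x(k). \tag{11}
$$

**Part (a).** Consider a leaf $C$ with counts $N$. If $N_j>k$, then $r_{jk}$ is constant on $C$, and $\int_C(\mu-\mu_C)r_{jk}=0$. If $N_j\le k$, pair each point of $C$ at which $r_{jk}=-1$ with its translate by $2^{-k-1}e_j$. This shows that the integral has the sign of $\partial_j\mu$ and has absolute value at least $\underline b\,2^{-k-2}|C|$.

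Taking $k=N_j=\underline N_\ell$ gives $\operatorname{Var}(\mu(X)\mid X\in C)\gtrsim4^{-\underline N_\ell}$. The reverse bound holds because $\mu$ is Lipschitz in $x_S$. So
$$
\Phi(\pi)\asymp\sum_k4^{-k}\int D_x(k)\,dx . \tag{12}
$$
Summing the integrals over leaves and averaging over the tree gives
$$
|\langle\mu-\mathbb E\mu_{\mathcal P},r_{jk}\rangle|\ge\underline b\,2^{-k-2}\int f_{jk}(x)\,dx .
$$
Bessel's inequality and (11) yield the first bound on $\Psi(\pi)$. By Lemma 1, $D_x(k)\ge\mathbb P(L_\ell\le k)$. Proposition 1 now gives the remaining claims in (a).

**Part (b).** The offset of $x_j$ from the center of its leaf is $\sum_{k\ge N_j}2^{-k-2}r_{jk}(x)$. Expand $\mu$ at $x$, and average first over the leaf and then over the tree. This gives
$$
\mu(x)-\mathbb E\mu_{\mathcal P}(x)=\sum_{j\in S}\partial_j\mu(x)\sum_k2^{-k-2}r_{jk}(x)f_{jk}(x)+O\big(\mathbb E4^{-\underline N_\ell(x)}\big).
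$$

If $N_{\ell,j}(x)\le k$, changing the digits of $x_j$ after the $k$th keeps $x$ in the same leaf. Hence $f_{jk}$ does not depend on those digits. For fixed $j$, the functions $r_{jk}f_{jk}$ are therefore orthogonal.

By (11) and Cauchy–Schwarz, the square of the remainder is $\lesssim\sum_k4^{-k}D_x(k)^2$. Since the derivatives are bounded,
$$
\Psi(\pi)\lesssim\sum_k4^{-k}\int D_x(k)^2\,dx .
$$
Here and in (12), bound the terms with $k<k_0$ by the hypothesis and Proposition 1. The other terms sum to $O(4^{-k_0})$. ∎

### C.3 Proof of Proposition 3

Write $\hat\mu$ as the sum of the forest with responses $\mu(X_i)$ and the forest with responses $\varepsilon_i$. The cross term has mean zero, so the MSE is the sum of a signal part and a noise part. Put $p=2^{-\ell}$.

**Step 1: Noise part.** Let $C$ and $C'$ be leaves containing $x$, with counts $N$ and $N'$. Dyadic intervals with a common point are nested, so $|C\cap C'|=p\,2^{-\|N-N'\|_1/2}$.

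The expected inner product of the two vectors of leaf weights is
$$
n|C\cap C'|\ \mathbb E\big[(1+Q)^{-1}(1+Q')^{-1}\big],
$$
where $Q$ and $Q'$ are each $\mathrm{Bin}(n-1,p)$. By Jensen's inequality, the last expectation is at least $(1+np)^{-2}$. By Cauchy–Schwarz, it is at most $\mathbb E(1+Q)^{-2}\le2(np)^{-2}$. As $np\ge1$, the inner product has order $(2^\ell/n)2^{-\|N-N'\|_1/2}$.

For i.i.d. $N$ and $N'$, Cauchy–Schwarz gives $\mathbb P(N-N'=y)\le\mathbb P(N=N')$ for every $y$. Hence $\mathbb E2^{-\|N-N'\|_1/2}\asymp\mathbb P(N=N')$. Summing over pairs of trees shows that the noise part has order $(2^\ell/n)\{1/B+\Omega(\pi)\}$. By (9), this is $\gtrsim1/n$.

**Step 2: Signal part.** Let $\bar\mu=B^{-1}\sum_b\mu_{\mathcal P_b}$. The trees are independent and $\Psi(\pi)\le\Phi(\pi)$, so
$$
\mathbb E\|\mu-\bar\mu\|^2=\frac{\Phi(\pi)}B+\Big(1-\frac1B\Big)\Psi(\pi)\asymp\frac{\Phi(\pi)}B+\Psi(\pi). \tag{13}
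$$

A leaf is empty with probability $p_0=(1-p)^n\le1/n$. Its sample size $Q$ satisfies $\mathbb E[Q^{-1};Q\ge1]\le2/(np)$. The mean squared distance from a noiseless tree to $\mu_{\mathcal P}$ is thus at most $2(2^\ell/n)\Phi(\pi)+\|\mu\|_\infty^2/n$. By convexity, the same bound holds for the distance from the noiseless forest to $\bar\mu$. With (13) and Step 1, this proves the upper bound.

Given the partitions, the noiseless forest has mean $(1-p_0)\bar\mu$. So the signal part is at least $\frac12\mathbb E\|\mu-\bar\mu\|^2-\|\mu\|_\infty^2/n^2$. The subtracted term is at most a constant times the noise part, which proves the lower bound. ∎

### C.4 Proof of Lemma 1

Before step $t$, order $S$ by $\tilde N_{t-1}$, breaking ties by label. Let $K_t$ be the smallest rank in $U_t\cap S$, or $\infty$ if this set is empty. Given the past, $\mathbb P(K_t\le k)=q_k$. These ranks therefore drive a copy of the rank chain.

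Write $y=\tilde N_{t-1}^\uparrow$, $R=R_{t-1}$ and $\delta_k=\Sigma_k(R)-\Sigma_k(y)$. We argue by induction on $t$. The cases $k=0$ and $k=s$ are immediate.

For $0<k<s$, we use the following fact. Adding one to an entry of a sorted integer vector raises $\Sigma_k$ by one if that entry is smaller than the $(k+1)$st entry, and otherwise leaves $\Sigma_k$ unchanged. In particular, $\delta_k$ changes by at most one per step, so only the cases of equality need attention.

**Lower bound.** Suppose that $\delta_k=0$ and that $\Sigma_k(y)$ increases. Then the chosen rank $i$ satisfies $K_t\le i\le k$ and $y_i<y_{k+1}$. Also $y_{k+1}\le R_{k+1}$, because $\delta_{k+1}\ge0$.

If $\Sigma_k(R)$ did not increase, we would have $R_{K_t}=\dots=R_{k+1}$. Then
$$
\delta_k-\delta_{K_t-1}=\sum_{r=K_t}^k(R_r-y_r)>0,
$$
which contradicts $\delta_{K_t-1}\ge0$.

**Upper bound.** At an exceptional step, the bound itself increases by one. At any other step, suppose that $\delta_k=wk(s-k)+E_{t-1}$. The bounds at $k\pm1$ give
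$$
(R_{k+1}-R_k)-(y_{k+1}-y_k)=\delta_{k+1}-2\delta_k+\delta_{k-1}\le-2w .
$$
Thus $y_{k+1}-y_k\ge2w$.

If $\Sigma_k(R)$ increases, then $K_t\le k$. By (4), the chosen entry is at most $y_k+w<y_{k+1}$. So $\Sigma_k(y)$ increases as well. ∎

### C.5 Proof of Lemma 2

**Part 1.** Interpolate $q_k$ by setting
$$
Q(x)=1-\prod_{i=0}^{m-1}\Big(1-\frac x{d-i}\Big),\qquad 0<x<d-m+1,
$$
and $Q(x)=1$ for larger $x$. On the first range, put $t_i=x/(d-i-x)$, which increases with $x$. Then
$$
\frac{Q(x)}{xQ'(x)}=\frac{\prod_i(1+t_i)-1}{\sum_it_i}.
$$
Let $u=\sum_{j\ne i}t_j$. The derivative of the right side in $t_i$ has the sign of $1-(1-u)\prod_{j\ne i}(1+t_j)$. This is nonnegative, because the product is at most $e^u$ and $(1-u)e^u\le1$.

Hence $xQ'(x)/Q(x)$ is nonnegative and nonincreasing on the first range, and it is zero afterwards. So $\log Q(x)$ is concave in $\log x$.

The derivative of $\log(1-z^{1/x})$ with respect to $\log x$ is $-y/(e^y-1)$, where $y=\log(1/z)/x$. It is strictly decreasing in $x$. Therefore $\log\{Q(x)(1-z^{1/x})\}$ is strictly concave in $\log x$. Its value at any $x\in(1,s)$ exceeds the smaller of its values at $1$ and $s$, which is the claim.

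**Part 2.** The equation $\gamma(1-z)=q(1-z^{1/s})$ forces $z^{1/s}$ to be rational. Hence $z=1/4$ and $s=2$. In that case $q=\gamma\{1+(d-m)/(d-1)\}$, and $3\gamma/4=q/2$ is equivalent to $d=2m-1$.

**Part 3.** If $q=1$, then $d\le m+s-1$, so $\gamma\ge2/(s+1)$. Since $(1+1/s)^s>2$, we obtain
$$
\lambda_1(1/2)\le\frac{s}{s+1}<2^{-1/s}=\lambda_s(1/2).\qquad∎
$$
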